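\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\mF}{\mathcal{F}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\bX}{{\bm X}}
\newcommand{\bx}{{\bm x}}
\newcommand{\bW}{{\bm W}}
\newcommand{\bdf}{{\bm f}}
\newcommand{\bbeta}{{\bm\beta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\bf A Short Proof of the Excess Risk Bounds for Near-optimal Individualized Treatment Recommendations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Outcome weighted learning estimates a treatment recommendation by minimizing a weighted surrogate loss. For set-valued recommendations, Meng, Zhao, Fu and Qiao obtained almost sure convergence rates for the excess risk of this estimator in linear and kernel learning. The shortest established route to such rates goes through symmetrization and the contraction inequality for Rademacher averages. We give a proof that needs neither. It rests on one observation: since the loss is increasing, adding a patient to the sample can move the fitted margin of that patient in only one direction. The Lipschitz bound can therefore be used without an absolute value, and the resulting linear terms telescope in expectation. The only external tool beyond elementary probability is the bounded differences inequality. Both rates follow in full, with explicit constants and smaller logarithmic factors.
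\end{abstract}

\section{Introduction}

An individualized treatment recommendation (ITR) selects a treatment for a patient from that patient's covariates. \citet{zhao2012} estimated such a rule by weighted classification, an approach known as outcome weighted learning (OWL). \citet{meng2020} combined OWL with angle-based classification \citep{zhang2014} and the bent losses of \citet{zhang2018} to recommend a set of near-optimal treatments, called an alternative ITR (A-ITR). Their main theorems, Theorems 1 and 2 in the arXiv version, bound the excess risk of the empirical minimizer under a norm constraint, for linear and kernel learning respectively.

Two standard approaches give short proofs of bounds of this type. The first uses Rademacher complexity \citep{bartlett2002, meir2003, kakade2008}; see \citet[Chapter 26]{ssbd2014} for a textbook treatment and \citet{vdl2026} for a recent survey. One bounds the excess risk by the supremum of an empirical process and concentrates that supremum about its mean. The mean is then handled by introducing a second sample and random signs, removing the loss with the contraction inequality \citep[Theorem 4.12]{ledoux1991}, and bounding a linear Rademacher average. This is the simplest earlier route that we know to the two theorems. The second approach exploits a strongly convex penalty, as in \citet{bousquet2002} and, for OWL, \citet{wang2026}. It concerns the penalized estimator and does not cover the constrained one. Indeed, \citet{sss2010} showed that empirical minimization over a Hilbert ball can fail for general convex Lipschitz losses.

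In this paper, we replace both symmetrization and contraction by a single deterministic inequality, (\ref{eq:step}) below. It compares the empirical minimizers before and after one observation is added. Taking expectations and summing shows that a set of uniformly poor rules cannot be expected to contain a rule that looks good on the sample. The proof has no second sample, random signs or covering numbers, and it does not use convexity.

Several ingredients are borrowed. Tracking successive empirical minimizers is the ``be the leader'' argument of \citet{kalai2005}. \citet{agarwal2019} and \citet{suggala2020} used the monotone response of a minimizer to a perturbation in their analyses of online algorithms. Our two ways of taking expectations are those of online-to-batch conversion \citep{cesa2004} and of leave-one-out analysis \citep{bousquet2002}. Studying the empirical minimizer through level sets of the risk is also standard \citep{bartlett2006}. What we have not found in earlier work is the one-sided linearization in (\ref{eq:step}) and the telescoping that it produces.

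Section \ref{sec:bg} recalls the estimator and the one inequality that we cite. Section \ref{sec:method} presents the method in a form that covers both function classes. The convergence rates are stated in Section \ref{sec:theory}, and Section \ref{sec:con} concludes. Complete proofs follow in the supplementary materials at the end of the paper.

\section{Background}\label{sec:bg}

This section fixes the notation and states the concentration inequality used later.

\subsection{Outcome Weighted Learning}

A patient is described by $Z=(\bX,A,Y)$, with covariates $\bX\in\mX$, treatment $A\in\{1,\dots,k\}$ and outcome $Y$. The propensity $p(A|\bX)$ is positive, and the patient receives the weight $w(Z)=Y/p(A|\bX)$. Treatment $j$ is coded by a unit vector $\bW_j\in\R^{k-1}$, a vertex of a regular simplex. The $\ell$-risk of $\bdf:\mX\to\R^{k-1}$ and the excess $\ell$-risk are
$$R(\bdf)=\E\left[w(Z)\,\ell(\ip{\bW_A,\bdf(\bX)})\right],\qquad e_\ell(\bdf,\bdf')=R(\bdf)-R(\bdf').$$
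Given independent copies $Z_1,\dots,Z_n$ of $Z$, the estimator $\hat\bdf$ is any minimizer of
$$\sum_{i=1}^n w(Z_i)\,\ell(\ip{\bW_{A_i},\bdf(\bX_i)})$$
over a class specified in Section \ref{sec:theory}. As in \citet{meng2020}, the minimizers named in the statements are taken to exist, and all maps are taken to be measurable.

\begin{assumption}\label{asp:loss}
The weight satisfies $|w|\le1$, and $\ell$ is nondecreasing and $c$-Lipschitz.
\end{assumption}

The bound on $w$ is Assumption 3 of \citet{meng2020} with their normalization. For their bent loss, the Lipschitz constant is the near-optimal parameter $c\ge1$. For any other fixed increasing Lipschitz loss, its Lipschitz constant changes only the constants implied by $O(\cdot)$.

\subsection{Bounded Differences}

Let $U$ be a function of $n$ independent random variables, and suppose that changing any one of them changes $U$ by at most $d$. \citet{mcdiarmid1989} showed that, for every $a>0$,
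\begin{align}\label{eq:mcd}
P(U\le\E U-a)\le\exp\left(-\frac{2a^2}{nd^2}\right).
\end{align}
This inequality says nothing about the size of $\E U$. Bounding that mean is the main task.

\section{Methodology}\label{sec:method}

We first write both learning problems as minimization over a Hilbert ball, and then bound the risk of the minimizer.

\subsection{A Common Framework}\label{sec:frame}

Let $\psi$ map $\mX$ into a separable Hilbert space $G$, with $\|\psi(\bx)\|\le\kappa$ for all $\bx$. A parameter $\theta=(g_1,\dots,g_{k-1})\in G^{k-1}$ defines the function $\bdf_\theta$ with coordinates $\ip{g_j,\psi(\bx)}$. For $s>0$, set
$$\Theta=\{\theta\in G^{k-1};\ \|\theta\|^2\le s\},\qquad b=c\kappa\sqrt{s}.$$
For $z=(\bx,a,y)$, let $\Phi(z)=(W_{a,1}\psi(\bx),\dots,W_{a,k-1}\psi(\bx))$, where $W_{a,j}$ is the $j$th coordinate of $\bW_a$. Then $\ip{\bW_a,\bdf_\theta(\bx)}=\ip{\theta,\Phi(z)}$ and $\|\Phi(z)\|\le\kappa$. Define
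$$L_i(\theta)=w(Z_i)\,\ell(\ip{\theta,\Phi(Z_i)}),\qquad S_m=\sum_{i=1}^mL_i,\qquad V_i=c\,w(Z_i)\Phi(Z_i),$$
with $S_0=0$, and write $R(\theta)=R(\bdf_\theta)=\E L_1(\theta)$. Under Assumption \ref{asp:loss} we have $\|V_i\|\le c\kappa$, and every difference quotient of $\ell$ lies in $[0,c]$. Hence
\begin{align}\label{eq:slope}
L_i(\theta)-L_i(\theta')=\gamma\,\ip{\theta-\theta',V_i}\quad\text{for some }\gamma\in[0,1],
\end{align}
where $\gamma$ may depend on $\theta$, $\theta'$ and $Z_i$.

\subsection{Following the Leader}

Call the minimizer $\theta_m$ of $S_m$ over a fixed set the leader at time $m$. The leader changes only in order to lower the loss on the new observation. By (\ref{eq:slope}), the drop in that loss is at most $\ip{\theta_{m-1}-\theta_m,V_m}$. This quantity is linear, so its expectation is a telescoping term plus an error of at most $b/\sqrt m$ that comes from a sample mean. Summing over $m$ gives the following result.

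\begin{proposition}\label{prop:mean}
Under Assumption \ref{asp:loss}, every nonempty, nonrandom set $T\subseteq\Theta$ satisfies
$$\E\inf_{\theta\in T}S_n(\theta)\ \ge\ n\inf_{\theta\in T}R(\theta)-2b\sqrt n.$$
\end{proposition}

The set $T$ is arbitrary, so we may take it to consist of all parameters whose risk is too large. Proposition \ref{prop:mean} and (\ref{eq:mcd}) then show that the empirical minimizer is unlikely to belong to $T$.

\begin{proposition}\label{prop:tail}
Suppose Assumption \ref{asp:loss} holds and $\hat\theta$ minimizes $S_n$ over $\Theta$. For every $t>0$,
\begin{align}\label{eq:tail}
P\left(R(\hat\theta)-\inf_\Theta R>\frac{b\,(2+\sqrt{8t})}{\sqrt n}\right)\le e^{-t}.
\end{align}
Consequently, even if $G$, $\psi$, $b$, $s$ and the law of $Z$ vary with $n$, almost surely
\begin{align}\label{eq:as}
R(\hat\theta)-\inf_\Theta R\le6b\,(n^{-1}\ln n)^{1/2}\quad\text{for all large }n.
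\end{align}
\end{proposition}

\section{Statistical Learning Theory}\label{sec:theory}

We now obtain the two theorems of \citet{meng2020} by choosing $\psi$. In each statement, the first display is an explicit bound and the second is their original conclusion.

\subsection{Linear Learning}

\begin{assumption}\label{asp:x}
The covariate space is $\mX=[0,1]^p$.
\end{assumption}

Let $\mF(p,s)$ consist of the functions with coordinates $f_j(\bx)=\bx^T\bbeta_j$ such that $\sum_{j=1}^{k-1}\|\bbeta_j\|_2^2\le s$. Let $\bdf^{(p,s)}$ and $\bdf^{(p)}$ minimize $R$ over $\mF(p,s)$ and $\bigcup_s\mF(p,s)$ respectively. The estimator $\hat\bdf$ is computed over $\mF(p_n,s_n)$.

\begin{theorem}\label{thm:lin}
Suppose Assumptions \ref{asp:loss} and \ref{asp:x} hold, and let $\delta_n=e_\ell(\bdf^{(p_n,s_n)},\bdf^{(p_n)})$. Almost surely, for all large $n$,
$$0\le e_\ell(\hat\bdf,\bdf^{(p_n)})\le6c\,(p_ns_n)^{1/2}(n^{-1}\ln n)^{1/2}+\delta_n.$$
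In particular, if $p_n\ge2$ and $\tau_n=(n^{-1}\ln p_n)^{1/2}\to0$, then almost surely
$$e_\ell(\hat\bdf,\bdf^{(p_n)})=O\left(\max\left(c(p_ns_n)^{1/2}\tau_n\ln\tau_n^{-1},\ \delta_n\right)\right).$$
\end{theorem}

The condition $p_n\ge2$ serves only to make $\ln\tau_n^{-1}$ defined. Corollary 1 of \citet{meng2020} concerns the case in which the unrestricted minimizer $\bdf^*$ of $R$ is a fixed linear function of finitely many covariates. It follows from Theorem \ref{thm:lin} because $\delta_n$ then vanishes.

\begin{corollary}
Under the conditions of Theorem \ref{thm:lin}, suppose $s_n=s^*$ is fixed and $\bdf^*\in\mF(p_n,s^*)$ for all large $n$. Then $e_\ell(\hat\bdf,\bdf^*)=O(cp_n^{1/2}\tau_n\ln\tau_n^{-1})$ almost surely.
\end{corollary}

\subsection{Kernel Learning}

\begin{assumption}\label{asp:ker}
The kernel $K$ has a separable reproducing kernel Hilbert space $H$, and $K\le B$ for a constant $B>0$.
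\end{assumption}

Let $\mF(n,s)$ consist of the functions with coordinates $f_j(\bx)=\sum_{i=1}^n\alpha_{ij}K(\bX_i,\bx)+\alpha_{0j}$ such that
$$J(\bdf)=\sum_{j=1}^{k-1}\Big(\sum_{i,l=1}^n\alpha_{ij}\alpha_{lj}K(\bX_i,\bX_l)+\alpha_{0j}^2\Big)\le s.$$
Let $\bdf^{(n,s)}$ minimize $R$ over $\mF(n,s)$, and let $\bdf^{(\infty)}$ minimize $R$ over the increasing limit $\mF(\infty)=\lim_n\bigcup_s\mF(n,s)$. The estimator $\hat\bdf$ is computed over $\mF(n,s_n)$.

\begin{theorem}\label{thm:ker}
Suppose Assumptions \ref{asp:loss} and \ref{asp:ker} hold, and let $\delta_n=e_\ell(\bdf^{(n,s_n)},\bdf^{(\infty)})$. Almost surely, for all large $n$,
$$0\le e_\ell(\hat\bdf,\bdf^{(\infty)})\le6c\,((B+1)s_n)^{1/2}(n^{-1}\ln n)^{1/2}+\delta_n.$$
In particular, almost surely
$$e_\ell(\hat\bdf,\bdf^{(\infty)})=O\left(\max\left(cB(s_n/n)^{1/2}\ln n,\ \delta_n\right)\right).$$
\end{theorem}

Note that $\mF(n,s_n)$ and $\delta_n$ depend on the sample. This causes no difficulty, since $\hat\bdf$ also minimizes the empirical risk over a nonrandom ball. Neither theorem uses the convexity of $\ell$ or the identifiability condition (Assumption 2) of \citet{meng2020}.

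\section{Conclusion}\label{sec:con}

We have derived the excess risk bounds for A-ITR from a comparison of consecutive empirical minimizers. The proof shares two elementary tools with the Rademacher approach, namely bounded differences and the variance of a sample mean. The two lemmas at the center of that approach, symmetrization and contraction, are replaced by inequality (\ref{eq:step}). The smaller logarithmic factors and weaker assumptions are also available from Rademacher complexity, so the contribution here is the argument itself.

The simplification comes from the monotonicity of $\ell$, which the original theorems already assume. The contraction inequality remains the more general tool, as it also covers Lipschitz losses that are not monotone. It would be interesting to know whether the same comparison of leaders gives fast rates under a low noise condition.

\appendix
\section*{Supplementary Materials}

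\subsection*{Proof of Proposition \ref{prop:mean}}

Let $\mu=\E V_1$, and suppose first that $T$ is finite. List its elements in nondecreasing order of $\ip{\theta,\mu}$. For $m=0,\dots,n$, let $\theta_m$ be the first minimizer of $S_m$ in this list, and put $h_m=\E\ip{\theta_m,\mu}$. Since $S_0=0$, the point $\theta_0$ heads the list, so $h_n\ge h_0$.

For $m\ge1$ we have
$$S_m(\theta_m)\le S_m(\theta_{m-1})\qquad\text{and}\qquad S_{m-1}(\theta_m)\ge S_{m-1}(\theta_{m-1}).$$
If $\theta_m\ne\theta_{m-1}$, one of these inequalities is strict, for otherwise each of the two points would precede the other in the list. Subtracting gives $L_m(\theta_m)-L_m(\theta_{m-1})<0$. By (\ref{eq:slope}), this negative difference is at least $\ip{\theta_m-\theta_{m-1},V_m}$. The same lower bound is trivial if $\theta_m=\theta_{m-1}$. In either case,
\begin{align}\label{eq:step}
S_m(\theta_m)-S_{m-1}(\theta_{m-1})\ \ge\ L_m(\theta_m)\ \ge\ L_m(\theta_{m-1})+\ip{\theta_m-\theta_{m-1},V_m}.
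\end{align}

We now take expectations. The old leader $\theta_{m-1}$ is independent of $Z_m$, so
$$\E L_m(\theta_{m-1})\ge\min_TR\qquad\text{and}\qquad\E\ip{\theta_{m-1},V_m}=h_{m-1}.$$
The new leader $\theta_m$ is a symmetric function of $Z_1,\dots,Z_m$, so $\E\ip{\theta_m,V_i}$ is the same for all $i\le m$. The mean $\bar V_m=m^{-1}\sum_{i\le m}V_i$ satisfies $\E\|\bar V_m-\mu\|^2=m^{-1}\E\|V_1-\mu\|^2\le c^2\kappa^2/m$. By the Cauchy--Schwarz inequality,
$$\E\ip{\theta_m,V_m}=h_m+\E\ip{\theta_m,\bar V_m-\mu}\ge h_m-b/\sqrt m.$$
Summing the expectation of (\ref{eq:step}) over $m=1,\dots,n$ therefore yields
$$\E\min_TS_n\ \ge\ n\min_TR+(h_n-h_0)-b\sum_{m=1}^nm^{-1/2}\ \ge\ n\min_TR-2b\sqrt n.$$

For general $T$, apply this bound to the first $j$ terms of a dense sequence in $T$. By (\ref{eq:slope}), $S_n$ is continuous and $|S_n|\le n(|\ell(0)|+b)$ on $\Theta$. The minima thus decrease to $\inf_TS_n$ as $j\to\infty$, and bounded convergence completes the proof. \qed

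\subsection*{Proof of Proposition \ref{prop:tail}}

Fix $\theta^\circ\in\Theta$, let $\epsilon=b(2+\sqrt{8t})/\sqrt n$, and put $T=\{\theta\in\Theta;\ R(\theta)>R(\theta^\circ)+\epsilon\}$. We claim that $P(\hat\theta\in T)\le e^{-t}$, and may assume that $T$ is nonempty. Let
$$U=\inf_{\theta\in T}S_n(\theta)-S_n(\theta^\circ).$$
If $\hat\theta\in T$, then $U\le0$. Proposition \ref{prop:mean} gives $\E U\ge n\epsilon-2b\sqrt n=b\sqrt{8nt}$. By (\ref{eq:slope}), $|L_i(\theta)-L_i(\theta^\circ)|\le2b$ on $\Theta$, so changing one observation changes $U$ by at most $4b$. Hence (\ref{eq:mcd}) gives
$$P(\hat\theta\in T)\le P(U\le0)\le\exp\left(-\frac{2\cdot8ntb^2}{n(4b)^2}\right)=e^{-t}.$$
Letting $R(\theta^\circ)$ decrease to $\inf_\Theta R$ proves (\ref{eq:tail}). For (\ref{eq:as}), take $t=2\ln n$, note that $2+4\sqrt{\ln n}\le6\sqrt{\ln n}$ for $n\ge3$, and apply the Borel--Cantelli lemma. \qed

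\subsection*{Proof of Theorem \ref{thm:lin}}

Take $G=\R^{p_n}$, $\psi(\bx)=\bx$, $\kappa=p_n^{1/2}$ and $s=s_n$. Then $\mF(p_n,s_n)=\{\bdf_\theta;\ \theta\in\Theta\}$, so
$$0\le e_\ell(\hat\bdf,\bdf^{(p_n)})=R(\hat\theta)-\inf_\Theta R+\delta_n,$$
and (\ref{eq:as}) gives the first claim. For the second, $u\ln u^{-1}$ is increasing on $(0,1/e)$, and $(n^{-1}\ln2)^{1/2}\le\tau_n<1/e$ for large $n$. Thus $\tau_n\ln\tau_n^{-1}\ge\frac12(n^{-1}\ln2)^{1/2}\ln n$, which eventually exceeds $(n^{-1}\ln n)^{1/2}$. \qed

\subsection*{Proof of Theorem \ref{thm:ker}}

Take $G=H\oplus\R$, $\psi(\bx)=(K(\bx,\cdot),1)$, $\kappa=(B+1)^{1/2}$ and $s=s_n$. Let $M$ be the finite-dimensional subspace of parameters of the form $g_j=(\sum_i\alpha_{ij}K(\bX_i,\cdot),\alpha_{0j})$. On $M$ we have $\|\theta\|^2=J(\bdf_\theta)$, so $\mF(n,s_n)=\{\bdf_\theta;\ \theta\in\Theta\cap M\}$.

Every $\Phi(Z_i)$ with $i\le n$ lies in $M$. Orthogonal projection onto $M$ therefore preserves $S_n$, and it maps $\Theta$ into $\Theta\cap M$. Hence $\hat\bdf=\bdf_{\hat\theta}$ for a minimizer $\hat\theta$ of $S_n$ over all of $\Theta$. Since $\inf_\Theta R\le R(\bdf^{(n,s_n)})$ and $\hat\bdf\in\mF(\infty)$,
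$$0\le e_\ell(\hat\bdf,\bdf^{(\infty)})\le R(\hat\theta)-\inf_\Theta R+\delta_n,$$
and (\ref{eq:as}) gives the first claim. The second follows because $B$ is a positive constant. \qed

\end{document}
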